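\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{\bf Differentially Private Sliced Inverse Regression:\\ Exact Minimax Rates and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Dimension reduction is often applied to confidential records, so it is important to know how much accuracy privacy costs. We determine this cost for sliced inverse regression up to constant factors, for sub-Gaussian covariates with unknown covariance. Let $\lambda$ be the eigen-gap of the kernel matrix. In dimension $p=n^\alpha$, $0<\alpha<1$, the minimax risk under $(\eps,\delta)$-differential privacy has order $1\wedge\lambda^{-1}\{p/n+p^2/(n\eps)^2\}$ whenever $\eps\le1$ and $e^{-\sqrt p}\le\delta\le c/(n\log n)$. Under pure privacy, the second term is multiplied by $\log(e+n\eps/p)$. We prove the pure rate in every dimension, and for $s$-sparse directions with $s\log(ep/s)$ in place of $p$. Compared with the low-dimensional bound of Xia, Zhang and Cai, our first rate gains a factor $\lambda$ and removes every logarithm. It needs neither bounded covariates nor a warm start. The main new tool is a private estimator of a sub-Gaussian mean that loses no logarithmic factor. We also give fast algorithms with the same dependence on $\lambda$.
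\end{abstract}

\noindent{\it Keywords:} sliced inverse regression, differential privacy, minimax rate, Stein kernel.

\section{Introduction}

\subsection{Sufficient Dimension Reduction}

A response $Y$ may depend on a long vector $x\in\R^p$ only through a few linear combinations. In symbols, $Y\perp\!\!\!\perp x\mid B^\top x$ for some $B\in\R^{p\times k}$. Sliced inverse regression (SIR) \cite{Li} estimates the column space of $B$ from the means of $x$ within slices of the range of $Y$. Its accuracy without privacy is well understood \cite{Lin,Tan,Huang}. For bounded $k$ and $s$ active covariates, the rate found in \cite{Lin} is $s\log(ep/s)/(n\lambda)$, where $\lambda$ measures how far the slice means are spread.

\subsection{Differential Privacy}

Differential privacy (DP) \cite{DMNS} limits the effect of one record on the distribution of a published estimate. It comes in a pure form, with $\delta=0$, and an approximate form, with $\delta>0$. For a Gaussian mean in $\R^d$, privacy adds an error of order $d/(n\eps)$ \cite{KLSU,BKSW}. For general sub-Gaussian laws, the upper bounds that we know carry a further factor $\sqrt{\log(1/\delta)}$ \cite{BHS} or a logarithm of the target accuracy \cite{LKO,HKMN}. To find exact rates for SIR, we have to decide whether such a factor is necessary.

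\subsection{Related Work and Our Contributions}

Private versions of SIR were proposed in \cite{He,Hu}. The closest work is that of Xia, Zhang and Cai \cite{XZC}. For $p=n^\alpha$, their Theorem 2 bounds the squared error of the estimated projection, with high probability, by a multiple of
\begin{equation}\label{old}
\frac{p\log n}{\lambda^2n}+\frac{p^2\log^7(n)\log(1/\delta)}{\lambda^2n^2\eps^2}.
\end{equation}
Their Theorem 5 replaces $p$ by $s\log p$ in the sparse case. Both assume bounded covariates and a warm start. The low-dimensional warm start requires $n\eps\lambda\gtrsim p^{3/2}\sqrt{\log(1/\delta)}$. We drop both assumptions and prove the following.

\begin{enumerate}
\item For $p=n^\alpha$, the minimax rate under approximate DP is
\[
1\wedge\Big(\frac{p}{\lambda n}+\frac{p^2}{\lambda n^2\eps^2}\Big)
\]
(Theorems \ref{lowlb} and \ref{lowub}). The upper bound rests on a new estimator of a sub-Gaussian mean (Theorem \ref{mean}).
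\item Put $s_*=s\log(ep/s)$. For all $k<s\le p$, the minimax rate under pure DP is
\[
1\wedge\Big\{\frac{s_*}{\lambda n}+\frac{s_*^2}{\lambda n^2\eps^2}\log\Big(e+\frac{n\eps}{s_*}\Big)\Big\}
\]
(Theorems \ref{highlb} and \ref{highub}). Thus one logarithm is necessary under pure DP, and the two forms of privacy have different rates.
\item One-pass polynomial-time algorithms improve \eqref{old} and its sparse version by a factor $\lambda$ and by powers of $\log n$.
\end{enumerate}

The lower bounds in \cite{XZC} scale as $\lambda^{-2}$. Our upper bounds show that this scaling cannot hold, as $\lambda\to0$, under the assumptions used there to prove \eqref{old}. The proof in the arXiv version uses $\lambda\gtrsim1/\sigma_e$ for a Gaussian linear model with noise variance $\sigma_e^2$. In that model, however, every slicing has $\lambda\le\beta^\top\Sigma\beta/(\beta^\top\Sigma\beta+\sigma_e^2)$.

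Several ingredients are borrowed. Convex losses are known to recover index directions under the linearity condition \cite{LD,LAL}. Exponential mechanisms built from robust one-dimensional statistics appear in \cite{LKO}. Noisy gradient descent and hard thresholding follow \cite{CWZ}, and growing batches follow \cite{FKT}. We use the score attack \cite{KLSU,CWZ,score}, private versions of Fano's method \cite{BD,ASZ}, and propose-test-release \cite{DL} in the form of \cite{BGSUZ}. The Stein kernel in Appendix \ref{appmean} is Fathi's \cite{Fathi}. To our knowledge, the mean estimator, its analysis, and the hard instances for pure DP are new.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix or multilinear form. The Frobenius norm is $\|\cdot\|_F$, and $P_B$ is the projection onto the column space of $B$. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. For a random vector, $\|x\|_{\psi_2}=\sup_{\|u\|=1}\|u^\top x\|_{\psi_2}$. The number $t$ clipped to $[-R,R]$ is $[t]_R$, and $\mathcal W$ is the quadratic Wasserstein distance. The positive constants $c,C$, and those implied by $\lesssim$, depend only on the fixed quantities $H,\Lambda,\gamma$ introduced below. Throughout, $n\ge2$ and $0<\eps\le1$.

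\section{Preliminaries}

\subsection{Sliced Inverse Regression}

Fix a partition of $\R$ into nonempty intervals $I_1,\dots,I_H$, and let $1\le k<H$. As in \cite{XZC}, $H$ is bounded. Put $z_h=1\{Y\in I_h\}$, $p_h=\E z_h$ and $\Sigma=\Cov(x)$. The kernel matrix is
\[
M=\sum_{h=1}^Hp_h^{-1}\Cov(x,z_h)\Cov(x,z_h)^\top .
\]
For $k<s\le p$ and $0<\lambda\le1$, let $\mathcal P(s,p,\lambda)$ consist of the laws of $(x,Y)$ with the following properties.
\begin{itemize}
\item[(A)] \emph{Design.} $\|x\|_{\psi_2}\le\Lambda$, $\Sigma\succeq\Lambda^{-1}I$, and $\min_hp_h\ge\Lambda^{-1}$.
\item[(B)] \emph{Index model and linearity.} Some $B\in\R^{p\times k}$ of rank $k$, with at most $s$ nonzero rows, satisfies $Y\perp\!\!\!\perp x\mid B^\top x$, and $\E(x\mid B^\top x)$ is affine in $B^\top x$.
\item[(C)] \emph{Coverage.} The $k$ largest eigenvalues of $\Sigma^{-1/2}M\Sigma^{-1/2}$ lie in $[\lambda,\Lambda\lambda]$.
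\end{itemize}
The choice $s=p$ imposes no sparsity. The loss is $L(\hat B,B)=\|P_{\hat B}-P_B\|_F^2\le2k$.

Our algorithms never estimate $M$ or $\Sigma$. They regress each $z_h$ on $\bar x=(1,x^\top)^\top$ with the Huber loss, whose population gradient is
\[
\Gamma_h(\vt)=\E\{\bar x\,[\vt^\top\bar x-z_h]_\tau\},\qquad\vt\in\R^{p+1}.
\]
We call the last $p$ coordinates of $\vt$ its slope. The next lemma shows that a constant threshold $\tau$ causes no bias in the subspace.

\begin{lemma}\label{huber}
There are constants $\tau,c_0,C_0$ and a centered ball $\mathbb B\subset\R^{p+1}$ of constant radius such that the following hold for every law in $\mathcal P(s,p,\lambda)$.
\begin{itemize}
\item[(i)] $\Gamma_h$ is $C_0$-Lipschitz, and $\ip{\Gamma_h(\vt)-\Gamma_h(\vt')}{\vt-\vt'}\ge\frac{c_0}2\|\vt-\vt'\|^2$ on $\mathbb B$.
\item[(ii)] $\Gamma_h$ has a zero $\vt_h^*\in\mathbb B$, whose slope lies in the column space of $B$.
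\item[(iii)] Given $\hat\vt_1,\dots,\hat\vt_H$, let $\hat B$ hold the $k$ leading left singular vectors of the $p\times H$ matrix of their slopes. Then $L(\hat B,B)\le C\lambda^{-1}\sum_h\|\hat\vt_h-\vt_h^*\|^2$.
\end{itemize}
\end{lemma}

The lemma also holds for slices $\hat I_h$ with $\P(Y\in I_h\triangle\hat I_h)\le c\lambda$; see Appendix \ref{apphuber}. Our upper bounds therefore apply conditionally on any such slices, estimated privately from a separate half of the sample. The private histogram of \cite{XZC} is one way to obtain them.

\subsection{Differential Privacy}

An algorithm $\mathcal M$ is $(\eps,\delta)$-DP if $\P\{\mathcal M(D)\in A\}\le e^\eps\P\{\mathcal M(D')\in A\}+\delta$ for all events $A$ and all data sets $D,D'$ that differ in one record. We study
\[
\mathcal R_{\eps,\delta}(s,p,\lambda)=\inf_{\hat B}\ \sup_{\mathcal P(s,p,\lambda)}\E L(\hat B,B),
\]
where $\hat B$ ranges over $(\eps,\delta)$-DP estimators based on $n$ independent records.

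We use the following standard facts \cite{DR}. Privacy parameters add under composition. They do not add when successive steps read disjoint batches. A statistic has sensitivity $\Delta$ if changing one record moves it by at most $\Delta$. Let $0<\delta\le1/2$.
\begin{itemize}
\item \emph{Additive noise.} Laplace noise of scale $\Delta/\eps$ makes a scalar $(\eps,0)$-DP. Gaussian noise of standard deviation $C\Delta\sqrt{\log(1/\delta)}/\eps$ per coordinate makes a vector with $\ell_2$ sensitivity $\Delta$ $(\eps,\delta)$-DP.
\item \emph{Exponential mechanism} \cite{MT}. If each $Q(\vt)$ has sensitivity $\Delta$, then drawing $\vt$ with probability proportional to $e^{-\eps Q(\vt)/(2\Delta)}$ is $(\eps,0)$-DP.
\item \emph{Peeling} \cite{DSZ,CWZ}. Let $v$ have $\ell_\infty$ sensitivity $\Delta$. Select $s'$ indices in turn, each maximizing $|v_j|$ plus fresh noise among the unselected indices. Release the selected coordinates with fresh noise and set the rest to zero. With Laplace noise of scale $C\Delta\sqrt{s'\log(1/\delta)}/\eps$, this is $(\eps,\delta)$-DP.
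\end{itemize}

\section{DP-SIR in Low Dimensions}

\subsection{Minimax Lower Bound with Privacy Constraints}

In all lower bounds we assume $\Lambda\ge\Lambda_0$ and $\lambda\le\lambda_0$, where $\Lambda_0,\lambda_0>0$ depend only on $H$. This ensures that the class contains our hard instances.

\begin{theorem}\label{lowlb}
Let $p>k$ and $0\le\delta\le c/(n\log n)$. Then
\begin{align*}
\mathcal R_{\eps,\delta}(p,p,\lambda)&\gtrsim1\wedge\Big(\frac p{\lambda n}+\frac{p^2}{\lambda n^2\eps^2}\Big),\\
\mathcal R_{\eps,0}(p,p,\lambda)&\gtrsim1\wedge\Big\{\frac p{\lambda n}+\frac{p^2\log(e+n\eps/p)}{\lambda n^2\eps^2}\Big\}.
\end{align*}
\end{theorem}

By the second bound, no pure DP method attains the first rate in general. Standard Gaussian noise does not attain it either, because its variance contains $\log(1/\delta)$.

\subsection{Private Estimation of Gradients}

The gradient $\Gamma_h(\vt)$ is the mean of a sub-Gaussian vector, which need not be symmetric. We therefore consider independent copies $g_1,\dots,g_n$ of a vector $g\in\R^d$ with $\|g\|_{\psi_2}\le\Lambda$. Assume $n^\gamma\le d\le n^{1-\gamma}$ for a fixed $\gamma\in(0,1/2]$.

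Put $m=\lceil14/\gamma^2\rceil$ and let $Z\sim N(0,1)$. Fix smooth compactly supported functions $\psi$ and $\chi$, with $\psi$ odd, such that
\begin{equation}\label{moments}
\E\psi^{(l)}(Z)=1\{l=1\}\quad(0\le l\le2m),\qquad
\E\chi''(Z)=-\E\big[\psi''(Z)\{\psi(Z)-Z\psi'(Z)\}\big].
\end{equation}
They exist because $\E f^{(l)}(Z)$ is the Gaussian inner product of $f$ with the $l$th Hermite polynomial, and these functionals are linearly independent. Taking the odd part of $\psi$ preserves the first set of equations. For a small constant $r>0$, set
\[
n'=\Big\lfloor\frac n{2m+1}\Big\rfloor,\qquad\bar\beta=r\min\{\eps,\sqrt{d/n'}\},\qquad\ell=d^{1/2-\gamma/13}.
\]
For a list $\A=(a_1,\dots,a_{n'})$ of unit vectors in $\R^{2d}$ and for $0\le\beta\le\bar\beta$, define
\[
V_{\beta,\A}(\xi)=\tfrac12\|\xi\|^2+\sum_i\varphi_\beta(\ip{a_i}\xi),\qquad\varphi_\beta=\beta\psi+\beta^2\chi .
\]
Write $V^*(y)=\max_\xi\{\ip y\xi-V(\xi)\}$, and let $\pi[V]$ be the density proportional to $e^{-V^*}$.

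To see the idea, note that $\varphi_\beta(t)=\beta t$ would give $\pi[V]=N(\beta\sum_ia_i,I)$, the Gaussian mechanism. A bounded $\varphi_\beta$ makes $\pi[V]$ purely private but introduces bias. The conditions on $\psi$ make this bias negligible when $\xi$ is near a typical Gaussian vector. The term $\chi$ keeps the relevant local maximizer in that region. The sampler below follows this local maximizer and ignores distant ones.

\medskip\noindent\textbf{The sampler $\mathcal S(\A)$.} Draw $y\sim N(0,I_{2d})$ and set $\xi=y$. For $j=1,\dots,n'$, put $\beta_j=j\bar\beta/n'$ and repeat the following step $n_1=\lceil e^{d^{2/3}}\rceil$ times.
\begin{quote}
Draw $y'\sim N(y,I/(2d))$. For $w\in\{y,y'\}$, compute $v(w)=\max_{\|\zeta-\xi\|\le\ell}\{\ip w\zeta-V_{\beta_j,\A}(\zeta)\}$. Replace $y$ by $y'$ with probability $\frac12\min\{1,e^{v(y)-v(y')}\}$. Then replace $\xi$ by the lexicographically first maximizer for the retained point.
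\end{quote}
Return the final $y$.

\medskip
Call $\A$ \emph{safe} if $\P\{\mathcal S(\A)\in A\}\le e^{\eps/2}\P\{\mathcal S(\A')\in A\}+e^{-\sqrt d}$ for all events $A$ and all lists $\A'$ that differ from $\A$ in one entry. Let $\Delta(\A)$ be the Hamming distance from $\A$ to the unsafe lists, capped at $\Delta_0=\lceil4\sqrt d/\eps\rceil$. The unsafe lists form an analytic set, so $\Delta$ is universally measurable.

\begin{algo}[Private mean]\label{algmean}
Let $b=C\sqrt d$ with $C$ large. Form $2m+1$ disjoint blocks of $n'$ records, and run steps 1--3 on each block.
\begin{enumerate}
\item Put $\tilde g_i=g_i1\{\|g_i\|\le b\}$ and $a_i=b^{-1}\big(\tilde g_i,\sqrt{b^2-\|\tilde g_i\|^2}\,\omega_i\big)$, where the $\omega_i$ are independent uniform unit vectors in $\R^d$.
\item Add Laplace noise of scale $2/\eps$ to $\Delta(\A)$. If the result is at most $\Delta_0/2$, the block estimate is $0$.
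\item Otherwise draw $y$ from $\mathcal S(\A)$. The block estimate is the vector of the first $d$ coordinates of $by/(n'\bar\beta)$, projected onto the centered ball of radius $\Lambda$.
\end{enumerate}
Among the closed balls that are centered at a block estimate and contain at least $m+1$ block estimates, take the smallest. Return its center $\hat\mu$. If $n'=0$, return $0$.
\end{algo}

\begin{theorem}\label{mean}
Algorithm \ref{algmean} is $(\eps,e^{-\sqrt d})$-DP on all inputs. If $n^\gamma\le d\le n^{1-\gamma}$ and $\|g\|_{\psi_2}\le\Lambda$, then
\[
\E\|\hat\mu-\E g\|^2\lesssim\frac dn+\frac{d^2}{n^2\eps^2}.
\]
\end{theorem}

The lower bound of \cite{CWZ} for mean estimation contains $\log(1/\delta)$. It concerns the larger class of laws that are only coordinatewise sub-Gaussian, so there is no conflict.

\subsection{Algorithm in Low Dimensions}

Stack the $H$ regressions. Let $d=H(p+1)$ and $\vt=(\vt_h)_{h\le H}$, and put
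\[
g(\vt;x,Y)=\big(\bar x\,[\vt_h^\top\bar x-z_h]_\tau\big)_{h\le H}\in\R^d .
\]
Since $\tau$ is constant, $\|g(\vt;x,Y)\|_{\psi_2}\le C$ for every $\vt$. Algorithm \ref{algmean} is called with this constant in place of $\Lambda$, and with $\gamma/2$ in place of $\gamma$.

\begin{algo}[DP-SIR]\label{alglow}
Set $\vt^0=0$, $\eta=c_0/(2C_0^2)$ and $T=\lceil C\log n\rceil$. For $t=1,\dots,T$:
\begin{enumerate}
\item Take a fresh batch of $n_t=\lfloor n/\{2(T-t+1)^2\}\rfloor$ records. Skip the iteration if $n_t=0$.
\item Apply Algorithm \ref{algmean} to the vectors $g(\vt^{t-1};x_i,Y_i)$ of the batch, obtaining $\hat g^t$.
\item Let $\vt^t$ be the projection of $\vt^{t-1}-\eta\hat g^t$ onto $\mathbb B^H$.
\end{enumerate}
Return the matrix $\hat B$ formed from $\vt^T$ as in Lemma \ref{huber}(iii).
\end{algo}

The \emph{fast version} takes for $\hat g^t$ the batch average of the truncated vectors $\tilde g_i$, plus Gaussian noise calibrated to the sensitivity $2b/n_t$. Neither version needs to know $\lambda$.

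\subsection{Privacy Guarantee and Upper Bound}

\begin{theorem}\label{lowub}
Let $n^\gamma\le p\le n^{1-\gamma}$. The following hold uniformly over $\mathcal P(p,p,\lambda)$.
\begin{itemize}
\item[(i)] Algorithm \ref{alglow} is $(\eps,e^{-\sqrt p})$-DP, and
\[
\E L(\hat B,B)\lesssim\frac p{\lambda n}+\frac{p^2}{\lambda n^2\eps^2}.
\]
\item[(ii)] For $0<\delta\le1/2$, the fast version is $(\eps,\delta)$-DP and uses $O(np)$ operations. It satisfies the same bound with the second term multiplied by $\log(1/\delta)$.
\end{itemize}
\end{theorem}

Theorems \ref{lowlb} and \ref{lowub}(i) together give
\[
\mathcal R_{\eps,\delta}(p,p,\lambda)\asymp1\wedge\Big(\frac p{\lambda n}+\frac{p^2}{\lambda n^2\eps^2}\Big)
\qquad\text{for }e^{-\sqrt p}\le\delta\le\frac c{n\log n}.
\]
For large $n$, this covers $p=n^\alpha$ with any $\alpha\in(0,1)$, every $\eps\le1$, and $\delta=n^{-a}$ with any $a>1$. In this regime, uniformly consistent private estimation is possible exactly when $n\lambda/p\to\infty$ and $n\eps\sqrt\lambda/p\to\infty$.

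\section{DP-SIR in High Dimensions}

\subsection{Minimax Lower Bound with Privacy Constraints}

We now allow any $k<s\le p$, with no relation between $p$ and $n$. Put
\[
s_*=s\log(ep/s),\qquad\ell_*=\log(e+n\eps/s_*),\qquad r_n^2=\frac{s_*}n+\frac{s_*^2\ell_*}{n^2\eps^2}.
\]

\begin{theorem}\label{highlb}
We have $\mathcal R_{\eps,0}(s,p,\lambda)\gtrsim1\wedge(r_n^2/\lambda)$. For $\delta\le c/(n\log n)$,
\[
\mathcal R_{\eps,\delta}(s,p,\lambda)\gtrsim1\wedge\Big(\frac{s_*}{\lambda n}+\frac{s^2}{\lambda n^2\eps^2}\Big).
\]
\end{theorem}

The factor $\ell_*$ comes from laws whose directions differ only because of a few large covariate values. The difficulty is to construct such laws while keeping both parts of (B) exact.

\subsection{Algorithm in High Dimensions}

Let $\mathcal U$ be the set of unit vectors in $\R^{p+1}$ whose slope has at most $2s$ nonzero entries. For each set of $s$ slope coordinates, take a maximal $r_n$-separated subset of the points of $\mathbb B$ whose slope is supported there. Let $\mathcal N$ be the union of these finite sets.

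\begin{algo}[Pure DP sparse SIR]\label{alghigh}
Let $R=C\sqrt{\ell_*}$ with $C$ large. For each $h$, compute
\[
Q_h(\vt)=\sup_{u\in\mathcal U}\frac1n\sum_{i=1}^n[u^\top\bar x_i]_R\,[\vt^\top\bar x_i-z_{ih}]_\tau ,
\]
and draw $\hat\vt_h\in\mathcal N$ with probability proportional to $\exp\{-n\eps Q_h(\vt)/(4HR\tau)\}$. Form $\hat B$ as in Lemma \ref{huber}(iii).
\end{algo}

There is also a \emph{fast sparse version} of Algorithm \ref{alglow}. It takes for $\hat g^t$ the batch average of the gradients, with each coordinate clipped at $C\sqrt{\log n}$. Before projecting, it applies peeling to $\vt^{t-1}-\eta\hat g^t$ with $s'=\min\{d,\lceil Cs\rceil\}$.

\subsection{Privacy Guarantee and Upper Bound}

\begin{theorem}\label{highub}
The following hold uniformly over $\mathcal P(s,p,\lambda)$.
\begin{itemize}
\item[(i)] Algorithm \ref{alghigh} is $(\eps,0)$-DP, and $\E L(\hat B,B)\lesssim r_n^2/\lambda$.
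\item[(ii)] For $0<\delta\le1/2$, the fast sparse version is $(\eps,\delta)$-DP, runs in polynomial time, and satisfies
\[
\E L(\hat B,B)\lesssim\frac{s\log p}{\lambda n}+\frac{s^2\log^2(p)\log(n)\log(1/\delta)}{\lambda n^2\eps^2}.
\]
\end{itemize}
\end{theorem}

Theorems \ref{highlb} and \ref{highub}(i) give $\mathcal R_{\eps,0}(s,p,\lambda)\asymp1\wedge(r_n^2/\lambda)$, including the case $s=p$. The sparse warm start of \cite{XZC} assumes a sparse $\Sigma$ and a lower bound on the nonzero diagonal entries of $M$. Neither is needed here.

\section{Conclusion and Discussion}

We have found the minimax rate of private SIR under approximate DP for $p=n^\alpha$, and under pure DP for every dimension and sparsity. In both cases the risk scales as $1/\lambda$.

Three questions are not settled here. First, Algorithms \ref{algmean} and \ref{alghigh} are not computationally efficient, and our fast algorithms lose logarithmic factors. Second, for sparse directions and $\delta>0$, our bounds place the privacy term between $s^2/(\lambda n^2\eps^2)$ and $s_*^2\ell_*/(\lambda n^2\eps^2)$ but do not determine it. Third, we have not tracked the dependence on $k$ and $H$.

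\appendix

\section{Proof of Lemma \ref{huber}}\label{apphuber}

By (A), $\|\bar x\|_{\psi_2}\le C$ and the eigenvalues of $\E\bar x\bar x^\top$ lie in some $[c_0,C_0]$. Let $\mathbb B$ have radius $c_0^{-1/2}+1$. Clipping is $1$-Lipschitz, so $\Gamma_h$ is $C_0$-Lipschitz. For $\vt,\vt'\in\mathbb B$, the probability that either residual exceeds $\tau$ in absolute value is at most $C/\tau^2$. Clipping is also monotone. By the Cauchy--Schwarz inequality, the inner product in (i) is therefore at least $(c_0-C/\tau)\|\vt-\vt'\|^2$. This proves (i) for large $\tau$.

Let $\vt_h^{\rm ls}$ be the population least squares coefficient. It has norm at most $c_0^{-1/2}$ and slope $\theta_h=\Sigma^{-1}\Cov(x,z_h)$. For $\Theta=(\theta_1,\dots,\theta_H)$ we have $M=\Sigma\Theta\,{\rm diag}(p_h^{-1})\,\Theta^\top\Sigma$. Conditions (A) and (C) then bound its singular values:
\begin{equation}\label{sv}
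c\sqrt\lambda\le\sigma_k(\Theta)\le\sigma_1(\Theta)\le C\sqrt\lambda .
\end{equation}
The least squares residual is $e_h=p_h-z_h+v$ with $v=\theta_h^\top(x-\E x)$. It satisfies $\E\bar xe_h=0$ and $|e_h-[e_h]_\tau|\le v^2/(\tau-1)$. Hence $\|\Gamma_h(\vt_h^{\rm ls})\|\le C\lambda/\tau$.

Let $F_h$ be the expected Huber loss, a convex function with gradient $\Gamma_h$. Let $\vt_h^*$ minimize it over $\mathbb B$. By (i) and first-order optimality, $\|\vt_h^*-\vt_h^{\rm ls}\|\le C\lambda/\tau$. For large $\tau$ this point is interior to $\mathbb B$, so it is the unique global minimizer.

By (B), $\E(\vt_h^{*\top}\bar x\mid B^\top x,Y)=\vt'^\top\bar x$ for some $\vt'$ whose slope lies in the column space of $B$. Jensen's inequality gives $F_h(\vt')\le F_h(\vt_h^*)$. Thus $\vt'=\vt_h^*$, which proves (ii). This step is the argument of \cite{LD}.

Let $\Theta^*$ and $\hat\Theta$ be the slope matrices of the $\vt_h^*$ and the $\hat\vt_h$. For large $\tau$, \eqref{sv} gives $\sigma_k(\Theta^*)\ge c\sqrt\lambda$, so $\Theta^*$ and $B$ have the same column space. Since $P_{\hat B}\hat\Theta$ is a best rank-$k$ approximation of $\hat\Theta$,
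\[
\sigma_k(\Theta^*)\|(I-P_{\hat B})P_B\|_F\le\|(I-P_{\hat B})\Theta^*\|_F\le2\|\hat\Theta-\Theta^*\|_F .
\]
As $L(\hat B,B)=2\|(I-P_{\hat B})P_B\|_F^2$, part (iii) follows.

The assumptions on the slices were used only to obtain \eqref{sv}. Changing each slice on a set of probability $c'\lambda$ changes $\Theta$ by at most $C\sqrt{c'\lambda}$. For small $c'$, this preserves \eqref{sv}. \qed

\section{Proof of the Minimax Lower Bounds}

Theorem \ref{lowlb} is the case $s=p$ of Theorem \ref{highlb}. We prove each term of the latter separately.

\subsection{Reduction to a binary response}

Let $\alpha=C_H\sqrt\lambda$. Choose $\lambda_0$ so that $\alpha\le\phi(1)$, where $\phi$ is the standard normal density. Call a law of $(x,\sigma)\in\R^{p-k+1}\times\{\pm1\}$ \emph{admissible with direction $b$} if:
\begin{itemize}
\item $b$ is a unit vector with at most $s-k+1$ nonzero entries;
\item $\E x=0$, $\E\sigma=0$, $\Cov(x)\succeq I/2$, and $\|x\|_{\psi_2}$ is at most an absolute constant;
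\item $\sigma\perp\!\!\!\perp x\mid b^\top x$, $\E(x\mid b^\top x)=bb^\top x$, and $\alpha\le\|\E\sigma x\|\le5\alpha$.
\end{itemize}
Append an independent $x'\sim N(0,I_{k-1})$ and write $X=(x,x')$. Put $\sigma_1=\sigma$ and $\sigma_j=\alpha\sign(x'_{j-1})$ for $2\le j\le k$. Choose orthonormal $o_1,\dots,o_k\in\R^H$ orthogonal to the vector of ones. Let $Y$ equal a fixed point of $I_h$ with conditional probability $H^{-1}(1+k^{-1}\sum_jo_{jh}\sigma_j)$.

Then $p_h=1/H$, condition (B) holds with the block diagonal matrix $B={\rm diag}(b,I_{k-1})$, and
\[
M=\frac1{Hk^2}\sum_j(\E\sigma_jX)(\E\sigma_jX)^\top .
\]
The nonzero eigenvalues in (C) lie between absolute multiples of $\alpha^2/(Hk^2)$. So the law of $(X,Y)$ is in $\mathcal P(s,p,\lambda)$ for suitable $C_H$ and $\Lambda_0$.

This construction acts on each record separately and does not use $b$, so it preserves privacy. The upper left block of $P_{\hat B}$ estimates $bb^\top$ with squared Frobenius error at most $L(\hat B,B)$. It therefore suffices to bound below the risk of estimating $bb^\top$.

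There is a set $\mathcal V$ of $(s-k)$-sparse unit vectors in $\R^{p-k}$ with mutual distances at least $1/2$ and $\log|\mathcal V|\ge\max\{\log2,cs_*\}$. If $p-k\ge4(s-k)$, this is the sparse Varshamov--Gilbert bound \cite[Lemma 4.10]{Massart}. Otherwise, pack the unit sphere of $\R^{s-k}$. For $0<t\le1/4$, put $b_v=(\sqrt{1-t^2},tv)$. The matrices $b_vb_v^\top$ are $t/2$-separated in Frobenius norm.

Let $Q_v$ be the law of the estimator under an admissible law with direction $b_v$. Suppose that, for some law $Q_0$,
\begin{equation}\label{fano}
\max_v{\rm KL}(Q_v\|Q_0)\le0.4\log|\mathcal V|.
\end{equation}
The binary entropy of $0.1$ is less than $0.5\log2$. Fano's inequality thus shows that every test of $v$ has average error at least $0.1$. The risk is then at least $ct^2$.

\subsection{The statistical term}

Let $\sigma$ be a uniform sign and $x=\sigma\alpha b_v+G$, where $G$ is an independent standard Gaussian vector. This law is admissible. Its divergence from the corresponding law with direction $e_1$ is at most $\alpha^2t^2$. So \eqref{fano} holds for $t^2=c\min\{1,s_*/(n\alpha^2)\}$.

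\subsection{The privacy term for pure DP}

Choose $q\ge1$ with $\phi(q)=\alpha$. Let $G$ be standard Gaussian, let $\varsigma$ be an independent uniform sign, and put
\[
S=\sign(G_1)1\{|G_1|>q\},\qquad x^0=G+qSe_1,\qquad\sigma^0=S+\varsigma1\{S=0\}.
\]
The law $P_0$ of $(x^0,\sigma^0)$ does not depend on $v$. Note that $|x_1^0|\le q$ if $S=0$, and $|x_1^0|>2q$ otherwise.

Fix $v$, and let $t$ be below a small absolute constant. Write $b=b_v$, $b^\perp=(-t,\sqrt{1-t^2}\,v)$, $G_b=\ip bG$ and $G_\perp=\ip{b^\perp}G$. The failure of the linearity condition in direction $b$ is measured by
\[
f=\E(\ip{b^\perp}{x^0}\mid G_b,S).
\]
Given $G_b$, each event $\{S=\pm1\}$ is a half-line in $G_\perp$ of fixed orientation. So $\E(G_\perp1\{S=\pm1\}\mid G_b)$ has constant sign, and its $L^1$ norm is $|\E G_\perp1\{S=\pm1\}|=\alpha t$. The corresponding term for $S=0$ is minus the sum of these two. Also $q\P(S\ne0)\le2\alpha$. Hence
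\[
\E|f|\le4\alpha t+tq\P(S\ne0)\le6\alpha t .
\]

We repair linearity by a rare large jump. Let $R=\sqrt{\log\{1/(\alpha t)\}}$, which is at least $6$ for small $t$. Given $G$ and $\varsigma$, draw a Bernoulli variable $J$ with mean $|f|/(|f|\vee R)$. Put $u=\ip b{x^0}$ and $S'=\sign(u)1\{|u|>3q/2\}$. Define $P_v$ as the law of
\[
x=x^0-J\sign(f)(|f|\vee R)\,b^\perp,\qquad\sigma=S'+\varsigma1\{S'=0\}.
\]

\emph{Distance from $P_0$.} We have $\P(J=1)\le6\alpha t/R\le e^{-R^2}$. Since $u=\sqrt{1-t^2}\,x_1^0+t\ip{(0,v)}G$, the event $S\ne S'$ forces $t|\ip{(0,v)}G|\ge q/4$. Using $\log(1/\alpha)\le3q^2/2$, we get for small $t$
\[
\P(S\ne S')\le2e^{-q^2/(32t^2)}\le(\alpha t)^2 .
\]
Therefore ${\rm TV}(P_v,P_0)\le7\alpha t/R$.

\emph{Admissibility.} The variable $\ip bx=u$ is a function of $(G_b,S)$, and by construction $\E(x\mid G_b,S)=ub$. This gives linearity. Conditional independence is immediate, and the symmetry of $u$ gives $\E x=0$ and $\E\sigma=0$.

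The jump has size at most $|f|+RJ$. The first summand has bounded $\psi_2$ norm by Jensen's inequality and $q|S|\le|G_1|$. So does the second, because $\P(J=1)\le e^{-R^2}$. Since $\Cov(x^0)\succeq I$ and $\P(x\ne x^0)\le\alpha t$, we have $\Cov(x)\succeq(1-C\sqrt{\alpha t})I\succeq I/2$.

Finally, $\E\sigma x=(\E S'u)b$ and
\[
\E S'u=\E Su+O(\alpha t)=\sqrt{1-t^2}\,\{2\alpha+q\P(S\ne0)\}+O(\alpha t)\in[\alpha,5\alpha].
\]

\emph{Choice of $t$.} Let $Q_0$ be the law of the estimator under $P_0$. Couple the two samples so that their expected Hamming distance is $n\,{\rm TV}(P_v,P_0)$. Under pure DP, the outputs on data sets at distance $j$ have divergence at most $j\eps$. By convexity, ${\rm KL}(Q_v\|Q_0)\le7n\eps\alpha t/R$.

Put $\omega=s_*/(n\eps)$ and $t=c\min\{1,\omega\sqrt{\ell_*}/\alpha\}$. Then $R^2\ge\ell_*/4$. For $\omega\ge1$ this follows from $R\ge6$. For $\omega<1$ we have $\alpha t\le\sqrt\omega$, so $\ell_*\le\log(1/\omega)+2\le2R^2+2$. Thus ${\rm KL}(Q_v\|Q_0)\le14cs_*$, and \eqref{fano} holds for small $c$. The risk is at least a constant times $1\wedge(\omega^2\ell_*/\lambda)$.

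\subsection{The privacy term for approximate DP}

Let $j=s-k$ and $\mu\in[-\alpha/\sqrt j,\alpha/\sqrt j]^j$. The law of $(x,\sigma)$ with $x=\sigma(\alpha,\mu,0)+G$ is admissible. One record from it can be simulated from one draw $X_i\sim N(\mu,I_j)$. The map $bb^\top\mapsto\mu/\alpha$ is Lipschitz on this family, because $b_1^2\ge1/2$. Passing to the nearest member of the family gives a private $\hat\mu$ in the cube with $\|\hat\mu-\mu\|^2\le C\alpha^2L(\hat B,B)$.

Give $\mu$ independent coordinates with density proportional to $(1-ju^2/\alpha^2)^2$. Each has Fisher information $10j/\alpha^2$. Let $\rho^2=\E\|\hat\mu-\mu\|^2$ and $A_i=\ip{\hat\mu-\mu}{X_i-\mu}$. Integration by parts in $\mu$ and the Cauchy--Schwarz inequality give
\[
\sum_i\E A_i=\E\,{\rm div}_\mu\E(\hat\mu\mid\mu)\ge j(1-\sqrt{10}\,\rho/\alpha).
\]

Define $A_i'$ like $A_i$, but compute $\hat\mu$ with an independent copy in place of $X_i$. Then $\E A_i'=0$ and $\E|A_i'|\le\rho$. Both $|A_i|$ and $|A_i'|$ are at most $\|X_i-\mu\|$. For $w=\sqrt j+2\sqrt{\log(8n)}$, Gaussian concentration gives $\E(\|X_i-\mu\|-w)_+\le(8n)^{-2}$. Apply the DP inequality to the upper and lower tails of $A_i$ and integrate over $[0,w]$. This yields
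\[
\E A_i\le2\eps\rho+2\delta w+2(8n)^{-2}.
\]
For $\delta\le c/(n\log n)$, it follows that $\sum_i\E A_i\le2n\eps\rho+j/4$. So either $\rho^2\ge\alpha^2/40$ or $\rho\ge j/(8n\eps)$. Since $j\ge s/(k+1)$, the proof is complete. \qed

\section{Proof of Theorem \ref{mean}}\label{appmean}

\subsection{Privacy}

Condition on the $\omega_i$ and consider one block. Since $\Delta$ has sensitivity $1$, the test is $(\eps/2,0)$-DP. If $\A$ is safe, the definition of safety then gives the $(\eps,e^{-\sqrt d})$ inequality between $\A$ and any neighbor. If $\A$ is unsafe, the test passes with probability at most $e^{-\eps\Delta_0/4}\le e^{-\sqrt d}$, and the inequality holds again. The blocks are disjoint, so the whole algorithm is private.

\subsection{Accuracy}

If $d$ is bounded then so is $n$, and the risk bound is trivial. So let $d$ be large. Until the last step we treat one block and write $n$ for $n'$. Then
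\[
n\le d^{1/\gamma},\qquad d/n\le Cn^{-\gamma},\qquad n\bar\beta^2\le r^2d .
\]
No constant $C$ below depends on $r\le1$. We take $r$ small enough that $\|\varphi_\beta\|_\infty\le\eps/8$. Put $\kappa=d^{-\gamma/4}$, so that $\bar\beta\log n=o(\kappa)$.

Let $a,a'$ be independent copies of $a_1$. They are unit vectors with $\|a\|_{\psi_2}\le Cd^{-1/2}$. Define the population bias and two auxiliary potentials by
\[
\bar\rho(\xi)=\E\{\psi(\ip a\xi)-\ip a\xi\},\qquad
U_{\beta,\A}=V_{\beta,\A}-n\beta\bar\rho,\qquad
V^\circ_{\beta,\A}=U_{\beta,\A}+[n\beta\bar\rho]_1 .
\]
These depend on the unknown law and are used only in the analysis. Changing one entry of $\A$ changes $V^\circ_{\beta,\A}$, and hence its conjugate, by at most $\eps/4$. So the oracle $\A\mapsto\pi[V^\circ_{\bar\beta,\A}]$ is $(\eps/2,0)$-DP. We show that the sampler reproduces this oracle on all lists near a typical sample. The facts (T1)--(T3) are stated in Appendix \ref{tech}.

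\paragraph{Step 1: the bias is negligible near a typical set.}
Let $\rho(t)=\psi(t)-t$ and $\xi\sim N(0,I)$. For smooth $f$ whose derivatives are bounded, the Hermite expansion gives
\begin{equation}\label{mehler}
\E_\xi f(\ip a\xi)f(\ip{a'}\xi)=\sum_{i\ge0}\frac{\{\E f^{(i)}(Z)\}^2}{i!}\ip a{a'}^i .
\end{equation}
By \eqref{moments}, $\E\rho^{(l)}(Z)=0$ for $l\le2m$. Hence, for $0\le l<m$,
\[
\E\|\nabla^l\bar\rho(\xi)\|_F^2=\E\big[\ip a{a'}^l\rho^{(l)}(\ip a\xi)\rho^{(l)}(\ip{a'}\xi)\big]\le C\,\E\ip a{a'}^{2m}\le Cd^{-m}.
\]
So the closed set $\Xi=\{\xi:\max_{l<m}\|\nabla^l\bar\rho(\xi)\|_F\le Cd^{-m/2}\}$ has Gaussian measure at least $1/2$ for a suitable $C$.

Sub-Gaussianity gives $\|\nabla^m\bar\rho\|\le Cd^{-m/2}$ everywhere. By Taylor's formula, $|\bar\rho(\xi)|\le Cd^{-m/2}\{1+\dist(\xi,\Xi)\}^m$. Since $n(\ell/\sqrt d)^m\le d^{-1/(13\gamma)}$, we conclude that
\begin{equation}\label{flat}
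\dist(\xi,\Xi)\le3\ell\quad\Longrightarrow\quad V^\circ_{\beta,\A}(\xi)=V_{\beta,\A}(\xi)\ \text{ for all $\A$ and all }\beta\le\bar\beta .
\end{equation}

\paragraph{Step 2: uniform bounds on derivatives.}
For $f\in\{\psi,\chi\}$, let $W_f(\xi)=\sum_i\{f(\ip{a_i}\xi)-\E f(\ip a\xi)\}$. We have $f^{(l)}(t)=\int1\{t>v\}f^{(l+1)}(v)\,dv$. So $\nabla^lW_f(\xi)[u,\dots,u]$ is an integral, against a finite signed measure, of the half-space processes in (T1) with $F(a)=\ip ua^l$. Because $|\ip ua|\le1$, this $F$ satisfies
\[
\|F\|_{L^2}\le Cd^{-l/2},\qquad\|F\|_{\psi_1}\le Cd^{-(l\wedge2)/2}.
\]
Apply (T1) with $x=Cd$ and take a union bound over a $1/6$-net of unit vectors $u$. With probability at least $1-e^{-d}$, for both $f$ and all $\xi$,
\[
\|\nabla W_f\|\le C\sqrt n,\qquad\|\nabla^2W_f\|\le C\sqrt{n/d},\qquad\|\nabla^3W_f\|\le C(\sqrt n/d+\log n).
\]
Call this event $\mathcal E$. It is symmetric in the records. Now write
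\begin{equation}\label{decomp}
U_\beta:=U_{\beta,\A}=\tfrac12\|\xi\|^2+n\beta\ip{\E a}\xi+R_\beta,\qquad
R_\beta=\beta W_\psi+\beta^2W_\chi+n\beta^2\E\chi(\ip a\xi).
\end{equation}
The $l$th derivative of $\E\chi(\ip a\xi)$ has norm at most $Cd^{-l/2}$. For small $r$, on $\mathcal E$ and for all $\xi$ and $\beta\le\bar\beta$, we obtain
\begin{equation}\label{deriv}
\|\nabla R_\beta\|+\bar\beta\|\partial_\beta\nabla R_\beta\|\le C\sqrt d,\qquad\|\nabla^2R_\beta\|\le Cr\le\tfrac14,\qquad\|\nabla^3R_\beta\|\le\kappa .
\end{equation}

\paragraph{Step 3: averaged over the data, the maximizer is nearly Gaussian.}
Let $U$ be smooth with Hessian between $I/3$ and $3I$. Denote by $\nu[U]$ the law of $\xi=\nabla U^*(y)$ when $y\sim\pi[U]$. Its density is proportional to
\begin{equation}\label{dens}
\exp\{U(\xi)-\ip\xi{\nabla U(\xi)}\}\det\nabla^2U(\xi).
\end{equation}
Integration by parts in $y$ shows that $\nu[U]$ is centered and that $K=(\nabla^2U)^{-1}$ is a Stein kernel for it \cite{Fathi}:
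\begin{equation}\label{stein}
\E\,\xi f(\xi)=\E\,K(\xi)\nabla f(\xi).
\end{equation}

Fix $\beta\le\bar\beta$ and write $U=U_\beta$ and $\varphi=\varphi_\beta$. Draw $\A$ conditioned on $\mathcal E$, and then draw $\xi\sim\nu[U]$. Let $\bar\E$ denote this joint expectation and $\bar\nu$ the marginal law of $\xi$. We claim that
\begin{equation}\label{wass}
\mathcal W(\bar\nu,N(0,I))\le C\kappa\sqrt d .
\end{equation}

Put $G(\xi)=I-\bar\E(K\mid\xi)$ and $S^2=\bar\E\|G\|_F^2$. Then $\|G\|\le1$, and $I-G$ is a Stein kernel for $\bar\nu$. By (T2), the left side of \eqref{wass} is at most $S$. Let $A_f(\xi)=\E\{f(\ip a\xi)aa^\top\}$ and $t=\ip{a_1}\xi$. The identity $I-K=(\nabla^2U-I)K$ and symmetry in the records give
\begin{equation}\label{S2}
S^2=\bar\E\ip{I-K}G=n\,\bar\E\big\langle\{\varphi''(t)a_1a_1^\top-\beta A_{\psi''}(\xi)\}K,\ G(\xi)\big\rangle .
\end{equation}

\emph{Removing one record.} Let $U_-=U-\varphi(\ip{a_1}\cdot)$ and $K_-=(\nabla^2U_-)^{-1}$. Let $\mathcal E_-$ be the event that $\|\nabla^2U_--I\|\le1/2$ and $\|\nabla^3U_-\|\le2\kappa$ everywhere. It contains $\mathcal E$ and is independent of $a_1$. On $\mathcal E_-$, the law $\nu[U]$ is still defined, and the inner product in \eqref{S2} is $O(d)$. Conditioning on $\mathcal E_-$ in place of $\mathcal E$ therefore changes \eqref{S2} by $O(nde^{-d})=o(1)$.

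Put $\sigma^2(\xi)=a_1^\top K_-(\xi)a_1$. By \eqref{dens} and the determinant formula for a rank-one update,
\[
w:=\frac{d\nu[U]}{d\nu[U_-]}=\frac{e^{\varphi(t)-t\varphi'(t)}\{1+\varphi''(t)\sigma^2\}}{\mathcal Z},
\]
where the normalizer $\mathcal Z$ depends only on $\A$. Expanding in $\beta$ and using \eqref{stein} gives
\[
\mathcal Z=1+\beta\!\int\!\{\psi(t)-t\psi'(t)+\sigma^2\psi''(t)\}\,d\nu[U_-]+O(\beta^2)=1+\beta\!\int\!\psi(t)\,d\nu[U_-]+O(\beta^2).
\]
As a function of $y=\nabla U_-(\xi)$, the quantity $\sigma^2\in[2/3,2]$ is $C\kappa$-Lipschitz. By (T3), its variance under $\nu[U_-]$ is at most $C\kappa^2$. Its conditional mean given $t$ is a Stein kernel for $t$. After rescaling, (T2) shows that $t$ is within Wasserstein distance $C\kappa$ of a centered normal variable. Since $\psi$ is odd and Lipschitz, $\mathcal Z=1+O(\beta\kappa)$, uniformly in $a_1$.

\emph{Cancellation.} The Sherman--Morrison formula gives $a_1^\top K=a_1^\top K_-/\{1+\varphi''(t)\sigma^2\}$. Hence
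\[
w\,\varphi''(t)a_1a_1^\top K=\{\beta\psi''(t)+\beta^2f_0(t)+O(\beta^2\kappa)\}\,a_1a_1^\top K_-,
\]
where $f_0(t)=\chi''(t)+\psi''(t)\{\psi(t)-t\psi'(t)\}$ and the error term is a scalar. Also $\|wK-K_-\|\le C\beta$.

Under $\nu[U_-]$, the vector $a_1$ is independent of $(\xi,K_-)$. Averaging over $a_1$ therefore cancels the terms of order $\beta$. For a scalar $e(a)$ with $|e(a)|\le\kappa$, the matrix $\E\{e(a)aa^\top\}$ has operator norm at most $C\kappa/d$. Thus
\[
\big\|\E_{a_1}\big[w\{\varphi''(t)a_1a_1^\top-\beta A_{\psi''}\}K\big]\big\|_F\le C\beta^2D(\xi),\qquad
D=\|A_{f_0}\|_F+\|A_{\psi''}\|_F+\kappa d^{-1/2}.
\]
Since $w\ge1/2$, the average of $\nu[U_-]$ given $\mathcal E_-$ is at most $2\bar\nu$ plus a measure of mass $O(e^{-d})$. So \eqref{S2} and the Cauchy--Schwarz inequality give
\begin{equation}\label{self}
S^2\le Cr^2d\,S\,\|D\|_{L^2(\bar\nu)}+1 .
\end{equation}

\emph{Closing the inequality.} By \eqref{moments}, both $f=\psi''$ and $f=f_0$ satisfy $\E f(Z)=0$. This is the purpose of $\chi$. For Gaussian $\xi$, formula \eqref{mehler} gives
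\[
\E\|A_f(\xi)\|_F^2\le C\,\E|\ip a{a'}|^3\le Cd^{-3/2}.
\]
Sub-Gaussianity gives $\|A_f(\xi)-A_f(\xi')\|\le Cd^{-3/2}\|\xi-\xi'\|$, so $A_f$ is $C/d$-Lipschitz in Frobenius norm. Coupling $\bar\nu$ with $N(0,I)$ at cost at most $S$, we find
\[
d\,\|D\|_{L^2(\bar\nu)}\le C(S+d^{1/4}+\kappa\sqrt d).
\]
For small $r$, the term $Cr^2S^2$ in \eqref{self} is absorbed by the left side. Since $d^{1/4}\le\kappa\sqrt d$, we get $S\le C\kappa\sqrt d$, which proves \eqref{wass}.

\paragraph{Step 4: uniformity in $\beta$.}
Let $F(\beta)=\int\dist(\xi,\Xi)\,d\nu[U_\beta]$. By Gaussian concentration, the mean distance to $\Xi$ under $N(0,I)$ is $O(1)$. So \eqref{wass} gives $\E\{F(\beta)\mid\mathcal E\}\le C\kappa\sqrt d$.

By \eqref{dens}, deleting the linear term in \eqref{decomp} does not change $\nu[U_\beta]$. After this deletion, \eqref{deriv} shows that the gradients of $U_\beta$ and $U_{\beta'}$ differ by at most $C\sqrt d\,|\beta-\beta'|/\bar\beta$. By strong convexity, the same holds for the inverse maps $\nabla U_\beta^*$ and $\nabla U_{\beta'}^*$, and these maps are $2$-Lipschitz. By (T3), $F$ is $C\sqrt d/\bar\beta$-Lipschitz on $\mathcal E$.

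Apply Markov's inequality at the level $\kappa^{1/3}\sqrt d$ at each of $\lceil\kappa^{-1/3}\rceil+1$ equally spaced points of $[0,\bar\beta]$. With probability at least $1-C\kappa^{1/3}$, the event $\mathcal E$ holds and
\[
\sup_{\beta\le\bar\beta}F(\beta)\le C\kappa^{1/3}\sqrt d\le\ell/2 .
\]
Call such a list $\A$ \emph{good}. Write $\xi_j(y)=\nabla U^*_{\beta_j}(y)$ and $\tilde\pi_j=\pi[U_{\beta_j}]$, with $\beta_0=0$. For good $\A$, (T3) gives
\begin{equation}\label{escape}
\tilde\pi_j\{y:\dist(\xi_j(y),\Xi)>\ell\}\le2e^{-c\ell^2},\qquad0\le j\le n .
\end{equation}

\paragraph{Step 5: the sampler reproduces the oracle.}
Fix a good $\A$ and any $\A'$ within Hamming distance $\Delta_0+1$ of it. Then
\begin{equation}\label{close}
|V^\circ_{\beta,\A'}-U_{\beta,\A}|\le1+(\Delta_0+1)\eps/4\le2\sqrt d .
\end{equation}
So the density $\pi_j=\pi[V^\circ_{\beta_j,\A'}]$ is within a factor $e^{4\sqrt d}$ of $\tilde\pi_j$.

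Consider the \emph{oracle chain}, obtained from $\mathcal S(\A')$ by replacing $v$ with $(V^\circ_{\beta_j,\A'})^*$. It starts from $\pi_0=N(0,I)$, and its stage $j$ is a lazy Metropolis chain for $\pi_j$. The Dirichlet form of this chain integrates squared increments against $\min\{\pi_j(y),\pi_j(y')\}$ times the proposal density. Both this form and the variance are within a factor $e^{4\sqrt d}$ of their values for $\tilde\pi_j$. By (T3), the spectral gap is at least $e^{-C\sqrt d}$.

By \eqref{decomp}, $U_{\beta_j}-U_{\beta_{j-1}}=\ip u\xi+O(1)$ uniformly in $\xi$, where $u=\bar\beta\,\E a$ has norm at most $1$. Hence $\tilde\pi_{j-1}(y)\le C\tilde\pi_j(y+u)$. The bound $\nabla^2U_{\beta_j}^*\preceq2I$ gives $\tilde\pi_j(y+u)^2\le e^2\tilde\pi_j(y)\tilde\pi_j(y+2u)$. It follows that
\[
\int\pi_{j-1}^2/\pi_j\le e^{C\sqrt d}.
\]
Thus $n_1$ steps take $\pi_{j-1}$ to within $e^{-d}$ of $\pi_j$ in total variation. By induction, the oracle chain ends stage $j$ within $je^{-d}$ of $\pi_j$.

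The transition kernel contracts $L^2(\pi_j)$. So at any time in stage $j$, the chain is in a set $A$ with probability at most $ne^{-d}+e^{C\sqrt d}\tilde\pi_j(A)^{1/2}$. Now use \eqref{escape}, the bound $\ell^2\ge d^{0.9}$, and a union bound over the $nn_1$ steps. Except with probability $e^{-d^{2/3}}$, every step of every stage $j$ satisfies
\[
\|y'-y\|\le2,\qquad\dist(\xi_j(y),\Xi)\le\ell .
\]

On this event, the sampler and the oracle chain agree when they use the same random numbers. We prove this by induction over the steps. The hypothesis is that the two have the same $y$, and that the sampler's $\xi$ is a global maximizer of $\ip y\cdot-V^\circ_{\beta,\A'}$ for $\beta=\beta_j$ or $\beta=\beta_{j-1}$. This holds at the start.

By \eqref{close} and strong convexity, every global maximizer for $y$ at stage $j$ is within $Cd^{1/4}$ of $\xi_j(y)$. The same is true for $y'$ and for stage $j-1$. By \eqref{decomp} and \eqref{deriv}, the points $\xi_{j-1}(y)$, $\xi_j(y)$ and $\xi_j(y')$ are within $O(1)$ of one another. Since $d^{1/4}=o(\ell)$, the ball of radius $\ell$ around $\xi$ contains all global maximizers for $y$ and $y'$ at stage $j$. This ball also lies within $3\ell$ of $\Xi$. By \eqref{flat}, the sampler computes the oracle's values and maximizers, which completes the induction.

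We have shown that, for every such $\A'$,
\begin{equation}\label{tv}
{\rm TV}\big(\mathcal S(\A'),\pi[V^\circ_{\bar\beta,\A'}]\big)\le2e^{-d^{2/3}}.
\end{equation}

\paragraph{Step 6: the risk.}
The oracle is $(\eps/2,0)$-DP. By \eqref{tv}, every list within distance $\Delta_0$ of a good $\A$ is therefore safe. So $\Delta(\A)=\Delta_0$, and the test fails with probability at most $e^{-\sqrt d}$.

Under $\pi[U_{\bar\beta}]$ we have $y-n\bar\beta\,\E a=\xi+\nabla R_{\bar\beta}(\xi)$. By \eqref{stein}, $\E\|\xi\|^2=\E\,{\rm tr}\,K\le4d$. With \eqref{deriv}, this gives $\E\|y-n\bar\beta\,\E a\|^2\le Cd$. The same bound holds for the oracle, since $\pi[V^\circ_{\bar\beta,\A}]\le e^2\pi[U_{\bar\beta}]$. The first $d$ coordinates of $b\,\E a$ are $\E\tilde g$. Since $\P(\|g\|>b)\le e^{-d}$, we have $\|\E\tilde g-\E g\|^2\le Ce^{-d}$.

Call a block successful if its list is good, its test passes, and its sampler agrees with an oracle draw under a maximal coupling. A block fails with probability at most $Cd^{-\gamma/12}$. Its error $e_i$ satisfies
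\[
\E(e_i^2;\text{success})\le\frac{Cb^2d}{n^2\bar\beta^2}+Ce^{-d}\lesssim\frac dn+\frac{d^2}{n^2\eps^2}.
\]
The blocks are independent, so more than $m$ of them fail with probability at most $Cd^{-m\gamma/12}\le C/n$. In that case the final error is at most $2\Lambda$.

Otherwise, let $e_*$ be the largest error of a successful block. The selected ball has radius at most $2e_*$ and contains a successful estimate. Hence $\|\hat\mu-\E g\|\le3e_*$. Bounding $e_*^2$ by the sum over the successful blocks finishes the proof. \qed

\section{Proof of the Upper Bounds for DP-SIR}

\subsection{Proof of Theorem \ref{lowub}}

The batches are disjoint and $\sum_tn_t\le n$, which gives privacy. For the risk we may assume that $n$ is large. Then $n_t^{\gamma/2}\le d\le n_t^{1-\gamma/2}$ for every $t$.

Write $\Gamma$ and $\vt^*$ for the stacked gradient and its zero. By Lemma \ref{huber}(i), for $\vt\in\mathbb B^H$,
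\begin{equation}\label{contract}
\|\vt-\eta\Gamma(\vt)-\vt^*\|\le\varrho\|\vt-\vt^*\|,\qquad\varrho^2=1-c_0^2/(4C_0^2).
\end{equation}
Put $e_n=\sqrt{p/n}+p/(n\eps)$ and $u_t=(\E\|\vt^t-\vt^*\|^2)^{1/2}$. Apply Theorem \ref{mean} conditionally on the earlier batches. Since projection is nonexpansive,
\begin{equation}\label{rec}
u_t\le\varrho u_{t-1}+C(T-t+1)^2e_n .
\end{equation}
Therefore $u_T\le C\varrho^T+Ce_n\sum_{j\ge0}(j+1)^2\varrho^j\le Ce_n$. Lemma \ref{huber}(iii) proves (i).

In the fast version, the gradient estimate has mean squared error at most $C\{d/n_t+d^2\log(1/\delta)/(n_t\eps)^2+e^{-d}\}$. The same recursion proves (ii). \qed

\subsection{Proof of Theorem \ref{highub}}

\emph{Part (i).} Each $Q_h$ has sensitivity $2R\tau/n$, so each of the $H$ draws is $(\eps/H,0)$-DP. For the risk we may assume $r_n\le1$.

Fix $h$ and put $f_{u,\vt}=[u^\top\bar x]_R[\vt^\top\bar x-z_h]_\tau$. Here $u\in\mathcal U$, and $\vt\in\mathbb B$ has an $s$-sparse slope. Sub-Gaussianity gives
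\[
|\E f_{u,\vt}-\ip u{\Gamma_h(\vt)}|\le Ce^{-cR^2}\le Cr_n .
\]
Moreover,
\[
|f_{u,\vt}-f_{u',\vt'}|\le\tau|(u-u')^\top\bar x|+|u'^\top\bar x|\,|(\vt-\vt')^\top\bar x| .
\]
The right side has $\psi_1$ norm at most $C(\|u-u'\|+\|\vt-\vt'\|)$. The index set has $2^{-j}$-nets of log-cardinality at most $Cs_*(1+j)$. Let $Z_n$ be the supremum of the absolute difference between the sample mean and the expectation of $f_{u,\vt}$. Chaining along these nets with Bernstein's inequality gives
\[
(\E Z_n^2)^{1/2}\le C\sum_{j\ge0}2^{-j}\Big\{\sqrt{\frac{s_*(1+j)}n}+\frac{s_*(1+j)}n\Big\}\le Cr_n .
\]

By Lemma \ref{huber}(ii), the direction of $\vt-\vt_h^*$ belongs to $\mathcal U$. Lemma \ref{huber}(i) then yields
\[
\tfrac{c_0}2\|\vt-\vt_h^*\|-Z_n-Cr_n\le Q_h(\vt)\le C_0\|\vt-\vt_h^*\|+Z_n+Cr_n .
\]
Some point of $\mathcal N$ is within $r_n$ of $\vt_h^*$. At most $\binom ps(2j+3)^{s+1}$ points are within $(j+1)r_n$. Also $n\eps r_n/(4HR\tau)\ge cs_*$. Hence, given the data and for integers $j\ge C(1+Z_n/r_n)$,
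\[
\P\{jr_n\le\|\hat\vt_h-\vt_h^*\|<(j+1)r_n\}\le\binom ps(2j+3)^{s+1}e^{-cs_*j}\le e^{-cj/2}.
\]
Thus $\E\|\hat\vt_h-\vt_h^*\|^2\le C(r_n^2+\E Z_n^2)\le Cr_n^2$, and Lemma \ref{huber}(iii) applies.

\medskip\noindent\emph{Part (ii).} Privacy follows from peeling on disjoint batches, with $\ell_\infty$ sensitivity $C\sqrt{\log n}/n_t$. For the risk, again assume that $n$ is large.

At iteration $t$, let $v=\vt^{t-1}-\eta\Gamma(\vt^{t-1})$. Let $e_\infty$ be $\eta\|\hat g^t-\Gamma(\vt^{t-1})\|_\infty$ plus the largest absolute value of a Laplace variable used in that iteration. The clipping bias is at most $Cn^{-1/2}$ per coordinate. The usual bounds for maxima give
\[
(\E e_\infty^2)^{1/2}\le C\sqrt{\frac{\log p}{n_t}}+C\frac{\log(p)\sqrt{s\log(n)\log(1/\delta)}}{n_t\eps}.
\]
Let $J$ be the selected set and $J^*$ the support of $\vt^*$, so that $|J^*|\le s_0=H(s+1)$. Suppose $s'<d$. For $i\in J$ and $j\notin J$, selection implies $|v_j|\le|v_i|+2e_\infty$. Some $i\in J\setminus J^*$ has $|v_i|\le\|v-\vt^*\|/\sqrt{s'-s_0}$. Since $v_J-\vt^*=(v-\vt^*)_{J\cup J^*}-v_{J^*\setminus J}$, we get
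\[
\|\vt^t-\vt^*\|\le\Big(1+\sqrt{\frac{s_0}{s'-s_0}}\Big)\|v-\vt^*\|+3\sqrt{s'}\,e_\infty .
\]
If $s'=d$, the same bound holds with the first factor replaced by $1$. Choose the constant in $s'$ so that this factor times the $\varrho$ of \eqref{contract} is a constant below $1$. A recursion of the form \eqref{rec} and Lemma \ref{huber}(iii) finish the proof. \qed

\section{Technical Lemmas}\label{tech}

We use the following published results. The constants in them are absolute.

\medskip\noindent\textbf{(T1) Weighted half-space processes.} Let $a_1,\dots,a_n$ be independent copies of $a\in\R^N$, let $F$ be a fixed function, and let $x\ge1$. With probability at least $1-4e^{-x}$, every open half-space $\mathcal H$, including $\emptyset$ and $\R^N$, satisfies
\[
\Big|\sum_i\{(F1_{\mathcal H})(a_i)-\E(F1_{\mathcal H})(a)\}\Big|\le C\|F\|_{L^2}\sqrt{n(N+x)}+C\|F\|_{\psi_1}\,x\log n .
\]
The expected supremum is bounded by the entropy inequality for VC classes \cite[Theorems 2.6.7 and 2.14.1]{VW}. The deviation is bounded by \cite[Theorem 4]{Adam}.

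\medskip\noindent\textbf{(T2) Stein discrepancy} \cite[Proposition 3.1]{LNP}. Suppose that a centered law $\nu$ on $\R^N$ has a Stein kernel $K$, in the sense of \eqref{stein}. Then $\mathcal W(\nu,N(0,I))^2\le\int\|K-I\|_F^2\,d\nu$.

\medskip\noindent\textbf{(T3) Strongly log-concave laws.} Let $\pi\propto e^{-\Phi}$ and $\pi'\propto e^{-\Phi'}$ be densities on $\R^N$, where both potentials have Hessians between $I/3$ and $3I$.
\begin{itemize}
\item Every $1$-Lipschitz $f$ satisfies $\|f-\int f\,d\pi\|_{\psi_2}\le C$ under $\pi$.
\item $\mathcal W(\pi,\pi')\le3\sup\|\nabla\Phi-\nabla\Phi'\|$.
\item The random walk Metropolis chain for $\pi$ with $N(0,I/N)$ increments has spectral gap at least $c/N$.
\end{itemize}
The first two statements follow from the logarithmic Sobolev and Talagrand inequalities \cite[Chapters 5 and 9]{BGL}. The third is \cite[Theorem 1]{ALPW}.

\begin{thebibliography}{99}\small
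\bibitem{ASZ} Acharya, J., Sun, Z., and Zhang, H. (2021). Differentially private Assouad, Fano, and Le Cam. \emph{ALT}.
\bibitem{Adam} Adamczak, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. \emph{Electron. J. Probab.} 13.
\bibitem{ALPW} Andrieu, C., Lee, A., Power, S., and Wang, A.Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34.
\bibitem{BGL} Bakry, D., Gentil, I., and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\bibitem{BD} Barber, R.F. and Duchi, J.C. (2014). Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451.
\bibitem{BGSUZ} Brown, G., Gaboardi, M., Smith, A., Ullman, J., and Zakynthinou, L. (2021). Covariance-aware private mean estimation without private covariance estimation. \emph{NeurIPS}.
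\bibitem{BHS} Brown, G., Hopkins, S.B., and Smith, A. (2023). Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. \emph{COLT}.
\bibitem{BKSW} Bun, M., Kamath, G., Steinke, T., and Wu, Z.S. (2019). Private hypothesis selection. \emph{NeurIPS}.
\bibitem{CWZ} Cai, T.T., Wang, Y., and Zhang, L. (2021). The cost of privacy. \emph{Ann. Statist.} 49. Revised version: arXiv:1902.04495.
\bibitem{score} Cai, T.T., Wang, Y., and Zhang, L. (2023). Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.
\bibitem{DL} Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. \emph{STOC}.
\bibitem{DMNS} Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. \emph{TCC}.
\bibitem{DR} Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.} 9.
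\bibitem{DSZ} Dwork, C., Su, W., and Zhang, L. (2021). Differentially private false discovery rate control. \emph{J. Priv. Confid.} 11.
\bibitem{Fathi} Fathi, M. (2019). Stein kernels and moment maps. \emph{Ann. Probab.} 47.
\bibitem{FKT} Feldman, V., Koren, T., and Talwar, K. (2020). Private stochastic convex optimization: optimal rates in linear time. \emph{STOC}.
\bibitem{He} He, S., Zhang, J., and Chen, X. (2023). Differentially private sliced inverse regression in the federated paradigm. arXiv:2306.06324.
\bibitem{HKMN} Hopkins, S.B., Kamath, G., Majid, M., and Narayanan, S. (2023). Robustness implies privacy in statistical estimation. \emph{STOC}.
\bibitem{Hu} Hu, L., Xiang, Z., Liu, J., and Wang, D. (2023). Privacy-preserving sparse generalized eigenvalue problem. \emph{AISTATS}.
\bibitem{Huang} Huang, D., Tian, S., and Lin, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.
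\bibitem{KLSU} Kamath, G., Li, J., Singhal, V., and Ullman, J. (2019). Privately learning high-dimensional distributions. \emph{COLT}.
\bibitem{LNP} Ledoux, M., Nourdin, I., and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25.
\bibitem{LAL} Li, B., Artemiou, A., and Li, L. (2011). Principal support vector machines for linear and nonlinear sufficient dimension reduction. \emph{Ann. Statist.} 39.
\bibitem{Li} Li, K.C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86.
\bibitem{LD} Li, K.C. and Duan, N. (1989). Regression analysis under link violation. \emph{Ann. Statist.} 17.
\bibitem{Lin} Lin, Q., Li, X., Huang, D., and Liu, J.S. (2021). On the optimality of sliced inverse regression in high dimensions. \emph{Ann. Statist.} 49.
\bibitem{LKO} Liu, X., Kong, W., and Oh, S. (2022). Differential privacy and robust statistics in high dimensions. \emph{COLT}.
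\bibitem{Massart} Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\bibitem{MT} McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{FOCS}.
\bibitem{Tan} Tan, K., Shi, L., and Yu, Z. (2020). Sparse SIR: optimal rates and adaptive estimation. \emph{Ann. Statist.} 48.
\bibitem{VW} van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem{XZC} Xia, X., Zhang, L., and Cai, Z. (2025). Differentially private sliced inverse regression: minimax optimality and algorithm. \emph{J. Amer. Statist. Assoc.}, doi:10.1080/01621459.2025.2555059. Statements and numbering refer to arXiv:2401.08150.
\end{thebibliography}

\end{document}
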